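\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{Contagion between Markets That Are Never Open Together: Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two stock markets are never open at the same time, one predicts the other both when it drives the other (contagion) and when the two merely share shocks (interdependence). We determine whether, and how accurately, these explanations can be separated without a parametric model. For elliptic jump-diffusions whose coefficients are constant or analytic in time, trading-hours data identify the joint law of the markets around the clock, including covariances and co-jumps that are never observed. With unrestricted overnight dynamics, identification fails. We then obtain the minimax rate for an $s$-smooth contagion function from $n$ days of spot variances, uniformly in the gap $g$ between the sessions. The rate is $(n|g|)^{-s/(2s+2)}$ for overlapping sessions, $n^{-s/(2s+4)}$ for adjacent sessions, and $(g/\log n)^{s/2}$ for a fixed positive gap. The transition occurs at $|g|\asymp n^{-1/(s+2)}$. For markets separated by fixed gaps, such as the U.S. and China, $(\log n)^{-s/2}$ is also the optimal rate for estimating interdependence, for testing contagion, and for detecting a structural break in contagion.
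\end{abstract}

\section{Introduction}\label{sec1}

The Chinese stock market opens four and a half hours after the U.S. market closes, and it closes seven and a half hours before the U.S. market opens again. Suppose that turbulent sessions in New York tend to be followed by turbulent sessions in Shanghai. One explanation is that high U.S. volatility pushes Chinese volatility up. Another is that the same shocks hit both at the same instant, and we see the Chinese response only when Shanghai opens. Borrowing the terms of \citet{forbes}, we call the first explanation contagion and the second interdependence. With simultaneous observations, the first appears in the drift and the second in the quadratic covariation. With disjoint trading hours, both appear as lagged dependence.

Volatility transmission across time zones has been studied since \citet{engle}, \citet{hamao}, and \citet{king}. The confounding caused by different trading hours was documented by \citet{burns} and \citet{martens}, who considered corrections based on parametric time series models. In continuous time, \citet{ait} modeled contagion by mutually exciting jumps. \citet{ohkim} built disjoint trading hours into a contagion GARCH-It\^o model, in which the integrated volatility and signed jumps of the open market feed the latent volatility of the closed one. They concluded that risk flows from the U.S. to China and that its channel changed during the trade war. \citet{song} recently developed a network GARCH-It\^o model. Each of these models has a given functional form, and in \citet{ohkim} that form describes what happens to a market while nobody can observe it. This leaves a basic question open: how much can the data themselves reveal about the interaction of two processes that are never seen together?

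This paper answers the question in two steps. The first is identification. If the coefficients of an elliptic jump-diffusion are constant or analytic in time, then the sessions determine the entire joint law of the markets, for any number of markets, any trading hours, and any number of hidden factors. The second and main step is to quantify the cost. Let $g$ be the time from the close of the transmitting market to the open of the receiving market, with $g<0$ denoting an overlap. For a class of stationary bivariate jump-diffusions of smoothness $s$, we prove that the minimax rate for the contagion function is
\begin{equation}\label{rate}
\delta_n(g)=
\begin{cases}
(n|g|)^{-s/(2s+2)}, & g\le -n^{-1/(s+2)},\\
n^{-s/(2s+4)}, & |g|\le n^{-1/(s+2)},\\
\{g/\log(e\,n g^{s+2})\}^{s/2}, & g\ge n^{-1/(s+2)},
\end{cases}
\end{equation}
provided that the other daily gap is not shorter than $g$. The upper and lower bounds agree up to constants that do not depend on $g$. Thus, a single instant of common trading per day gives a polynomial rate, whereas fixed gaps on both sides, however short, give a logarithmic one.

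Several lines of work are related to ours. \citet{corradi} tested volatility transmission nonparametrically at the level of daily integrated variances, which concerns lagged dependence itself. Infill estimators for asynchronous data, such as that of \citet{hayashi}, need both series to be finely sampled on a common interval. Minimax drift estimation for multivariate jump-diffusions assumes that the whole state is observed; see \citet{dexheimer} and the references there. The closest mathematical work recovers a generator from low-frequency data \citep{hansen,gobet,nickl}. In particular, \citet{nickl} proved a logarithmic stability estimate for reversible multivariate diffusions. Our problem differs from that one in three ways. First, the state vector is never observed, so even its invariant density cannot be estimated directly. Second, the semigroup that must be undone is unknown and need not be self-adjoint. Third, we obtain matching bounds throughout the passage from polynomial to logarithmic rates.

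Some of our tools are classical. Continuing correlation functions analytically in time is the idea behind the theorem of \citet{reeh}, and we prove analyticity by the time-rescaling device of \citet{angenent}. Polynomial extrapolation of noisy analytic functions is studied by \citet{demanet}. We control our extrapolation operator with the numerical range inequality of \citet{crouzeix}.

Section \ref{sec2} defines the model and treats identification. Section \ref{sec3} constructs the estimators, shows that their rates are optimal, and derives tests. Section \ref{sec4} concludes, and the Appendix contains all proofs.

\section{Jump-diffusion models with disjoint trading hours}\label{sec2}

Time is measured in days. Market $l\in\{1,\ldots,d\}$ is open on $S_l=I_l+\mathbb Z$, where $I_l\subset[0,2]$ is a closed interval of positive length.

\begin{definition}\label{def1}
A session-observed jump-diffusion is a c\`adl\`ag Markov process $Z=(Z_0,Z_1,\ldots,Z_d)$ in $\R^D$ with generator
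\begin{equation}\label{gen}
\cL_tu(z)=\frac12\sum_{j,j'}a_{jj'}(t,z)\partial_j\partial_{j'}u(z)+b(t,z)\cdot\nabla u(z)+\int\{u(z+y)-u(z)\}\kappa(t,z,y)\nu(dy),
\end{equation}
where $\kappa\ge0$ and $\nu$ is a probability measure. For $l\ge1$, the block $Z_l(t)$ is observed when $t\in S_l$, $t\geq 0$. The block $Z_0$, which may be empty, is never observed.
\end{definition}

The block $Z_l$ may contain the log-price of market $l$, its spot variance, or both. We speak of \emph{contagion} when the drift of one market, including the compensator of its jumps, depends on the state of another. This is the local predictive notion of causality studied by \citet{comte} and \citet{florens}. We speak of \emph{interdependence} when two markets have nonzero quadratic covariation, through correlated Brownian shocks or co-jumps.

\begin{assumption}\label{ass1}
One of the following conditions holds.
\begin{enumerate}
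\item[(a)] The matrix $a$ is uniformly positive definite. For some $\alpha\in(0,1)$, the map $t\mapsto(a,b,\kappa)(t,\cdot)$ is real analytic on $\R$ with values in the bounded $\alpha$-H\"older functions of $z$, where the norm of $\kappa$ is taken uniformly in $y$.
\item[(b)] $Z$ is a time-homogeneous polynomial process \citep{cuchiero}. That is, $\cL$ preserves the polynomials of degree at most $j$ for every $j$, and the transition operators act on them as $e^{t\cL}$. Moreover, each $|Z(t)|$ has a finite exponential moment.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (a) is nonparametric in the state. It allows time-homogeneous coefficients as well as unknown diurnal patterns of trigonometric polynomial form. Condition (b) covers affine models with light tails, including those with mutually exciting jumps. Neither condition requires stationarity. A known business clock, which may change speed abruptly at the open and the close, can be accommodated by a change of time.
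\end{remark}

\begin{theorem}\label{thm1}
Consider two session-observed jump-diffusions that both satisfy Assumption \ref{ass1}(a) or both satisfy Assumption \ref{ass1}(b). Their hidden blocks and initial laws may differ. If their observations have the same law, then the full paths $\{(Z_1(t),\ldots,Z_d(t)):t\ge0\}$ have the same law.
\end{theorem}

Spot variances, spot covariances, and signed jumps are functionals of the full price path. Hence, Theorem \ref{thm1} shows that prices recorded during trading hours identify their joint law. For example, they identify how often the U.S. and Chinese prices jump together, and how Chinese volatility responds to a negative U.S. jump at the moment it occurs.

Some link between open and closed hours is necessary, as the next result shows.

\begin{proposition}\label{prop1}
Let $v_1,v_2$ be nonnegative integrable semimartingales with $E|v_l(t)-v_l(t')|\le C|t-t'|^{1/2}$ for $|t-t'|\le1$. There are nonnegative adapted processes $\tilde v_l$ and $\bar v_l$, both equal to $v_l$ on $S_l$, with the following properties on every close-to-open period $[t_0,t_1]$ of market $l$.
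\begin{enumerate}
\item[(a)] The drift of $\tilde v_l$ is $\{\tilde v_l(t)-\tilde v_l(t_0)\}/(t-t_0)$, a function of its own past.
\item[(b)] The path of $\bar v_l$ is absolutely continuous.
\end{enumerate}
\end{proposition}

Thus, if overnight dynamics are unrestricted, the same spot variance data can be explained either with no contagion into a closed market or, under disjoint hours, with no interdependence. The model of \citet{ohkim} switches its dynamics at each open and close, so it lies outside Assumption \ref{ass1}. There, the link is supplied by the parametric form.

\section{Estimation procedure}\label{sec3}

\subsection{The model setup}

We now consider two markets, with $S_1=[0,\lambda_1]+\mathbb Z$ and $S_2=[\tau,\tau+\lambda_2]+\mathbb Z$. The two daily gaps are
\[
g=1-\tau-\lambda_2\qquad\text{and}\qquad g'=\tau-\lambda_1 .
\]
We study contagion from market 2 to market 1. For China as market 1 and the U.S. as market 2, the hours used by \citet{ohkim} give $g=4.5/24$ and $g'=7.5/24$. We write $g_+=g\vee0$ and $g_-=(-g)\vee0$.

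Let $\T=\R/2\pi\mathbb Z$, equipped with the uniform probability measure. Let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r=H^r(\T^2)$, and put $\|\cdot\|=\|\cdot\|_0$.

\begin{definition}\label{def2}
Fix an integer $s\ge2$ and $B\ge2$. The class $\cG$ consists of the time-homogeneous generators \eqref{gen} on $\T^2$ that commute with each of the reflections $v_1\mapsto-v_1$ and $v_2\mapsto-v_2$ and satisfy
\[
a\ge B^{-1}I,\qquad \|a_{jj'}\|_{s+1}\le B,\qquad \|b_j\|_s\le B,\qquad \sup_y\|\kappa(\cdot,y)\|_s\le B .
\]
For $\cL\in\cG$, let $V=(V_1,V_2)$ be the stationary process with generator $\cL$. The spot variances are $\sigma_l^2(t)=\omega_l+\omega_l'\cos V_l(t)$, where $\omega_l>\omega_l'>0$ are known.
\end{definition}

The cosine and the reflection symmetry confine each variance to a compact interval. When $V_l$ is a Brownian motion, $\sigma^2_l$ is a mean-reverting Jacobi diffusion. All of $a,b,\kappa,\nu$ are unknown. The class allows state-dependent correlation, idiosyncratic and common jumps, and contagion in both directions.

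With $f_l(v)=\cos v_l$, the \emph{contagion function} and the \emph{interdependence function} are
\[
\beta=\cL f_1\qquad\text{and}\qquad\Gamma=\cL(f_1f_2)-f_1\cL f_2-f_2\cL f_1 .
\]
Up to known factors, $\beta$ is the drift of $\sigma_1^2$ given both variances, and $\Gamma$ is the spot covariance of $\sigma_1^2$ and $\sigma_2^2$, including co-jumps. There is no contagion into market 1 exactly when $\beta$ does not depend on $v_2$.

\begin{assumption}\label{ass2}
For a fixed $\lambda_0>0$, we have $\lambda_1,\lambda_2\ge\lambda_0$, $g\ge-\lambda_0$, and $g'\ge0$. The data are $\{\sigma_l^2(t):t\in S_l\cap[0,n]\}$, $l=1,2$.
\end{assumption}

The schedule may depend on $n$. Observing the spot variance during the session corresponds to the infill limit of intraday returns. Theorem \ref{thm2}(c) treats estimated spot variances, and Theorem \ref{thm4}(b) treats close-to-open returns. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $(s,B,\lambda_0)$.

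\subsection{Estimation of contagion and interdependence}

Let $P_t$ be the transition semigroup of $V$ and $\mu$ its invariant density. Lemma \ref{lem1} gives $\mu\ge\mu_0$ for a constant $\mu_0(s,B)>0$. Put $\phi_0=1$ and $\phi_p(x)=\sqrt2\cos(px)$. Since $\phi_p(V_l)$ is a polynomial in $\cos V_l$, it is observed while market $l$ is open.

If both markets were open, we could regress the increments of $f_1(V)$ on the variables $\phi_p(V_1)\phi_q(V_2)$. We replace the missing factor $\phi_q(V_2)$ by a signed combination of its values during the preceding session. Choose an integer $k\ge1$ and let $h=\eta k^{-2}$, where $\eta\le\lambda_0/(8s+8)$ is a constant fixed in Lemma \ref{lem3}. To bridge a time span $\ell\in[0,1]$, let
\[
N=\lceil\ell/h\rceil,\qquad K=2s+\lceil\lambda_0N/4\rceil,\qquad M=N+K-1,
\]
and define weights $w_j(\ell)$ by the binomial tail polynomial
\begin{equation}\label{Q}
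Q_\ell(x)=\sum_{j=0}^{K-1}\binom Mj(1-x)^jx^{M-j}=\sum_{j=N}^Mw_j(\ell)x^j .
\end{equation}
The weights do not depend on the unknown generator, and $Q_0=1$. Directly from the definitions,
\begin{equation}\label{weights}
\ell\le Nh\le Mh\le\ell+\frac{\lambda_0}2,\qquad M\le CK,\qquad\sum_j|w_j(\ell)|\le3^M\le Ce^{C\ell/h}.
\end{equation}
The operator $Q_\ell(P_h)$ uses only lags of at least $\ell$, yet it is close to the identity on smooth functions because $1-Q_\ell$ has a zero of order $K$ at $x=1$.

To differentiate in time, let $\sum_{j=0}^s\gamma_jx^j$ be the Taylor polynomial of degree $s$ of $\log x$ at $x=1$. Define
\begin{gather*}
\mathcal T=\{i+jsh:\ i,j\in\mathbb Z,\ 1\le i\le n-2,\ 0\le j\le g_-/(4sh)\},\\
W_{pq}(t)=\phi_p(V_1(t))\sum_jw_j(g_+)\phi_q(V_2(t-jh)).
\end{gather*}
Without overlap, $\mathcal T$ consists of opening times of market 1. For a process $Y$, let
\begin{align*}
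\hat\mu(v)&=\sum_{p,q=0}^k\Big\{\frac1{|\mathcal T|}\sum_{t\in\mathcal T}W_{pq}(t)\Big\}\phi_p(v_1)\phi_q(v_2),\\
\hat\Psi[Y](v)&=\sum_{p,q=0}^k\Big\{\frac1{|\mathcal T|}\sum_{t\in\mathcal T}W_{pq}(t)\,\frac1h\sum_{j=0}^s\gamma_jY(t+jh)\Big\}\phi_p(v_1)\phi_q(v_2),
\end{align*}
and $\hat\cL[Y]=\hat\Psi[Y]/(\hat\mu\vee\mu_0)$. With $Y_1(t)=f_1(V(t))$ and $Y_2(t)=\sum_jw_j(\tau)f_2(V(t+jh))$, the estimators are
\[
\hat\beta=\hat\cL[Y_1],\qquad\hat\Gamma=\hat\cL[Y_1Y_2]-f_1\hat\cL[Y_2]-f_2\hat\cL[Y_1].
\]
By \eqref{weights}, every value of $V_l$ in these formulas is taken while market $l$ is open.

\begin{theorem}\label{thm2}
Under Assumption \ref{ass2}, there are constants $c,C,n_0$ such that the following statements hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] With $\delta_n(g)$ as in \eqref{rate} and $k=\lceil c\,\delta_n(g)^{-1/s}\rceil$,
\[
\sup_{\cL\in\cG}E\|\hat\beta-\beta\|^2\le C\delta_n(g)^2 .
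\]
\item[(b)] With $k=\lceil c\sqrt{\log n}\rceil$,
\[
\sup_{\cL\in\cG}E\big\{\|\hat\beta-\beta\|^2+\|\hat\Gamma-\Gamma\|^2\big\}\le C(\log n)^{-s}.
\]
\item[(c)] Suppose that the spot variances are replaced by estimators $\hat\sigma_l^2(t)$ based on $m$ intraday prices, truncated to $[\omega_l-\omega_l',\omega_l+\omega_l']$. Assume that $E\{\hat\sigma_l^2(t)-\sigma_l^2(t)\}^2\le C'm^{-\varrho}$ for some $\varrho>0$, uniformly over $t\in S_l$ and the models considered. Then (b) holds with $n\wedge m$ in place of $n$, with constants that also depend on $\varrho$, $C'$, and $\omega_l'$.
\end{enumerate}
\end{theorem}

\begin{remark}
Any polynomial rate of spot variance estimation suffices in (c), and the estimation errors may be biased and dependent on the volatility. Spot estimators that allow for price jumps and microstructure noise are discussed in \citet{aitjacod}. The proof of Theorem \ref{thm2} also applies to any other fixed trigonometric polynomials $f_1(v_1)$ and $f_2(v_2)$ that are even, so other conditional moments can be estimated in the same way.
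\end{remark}

\subsection{Optimality of the convergence rates}

\begin{theorem}\label{thm3}
Under Assumption \ref{ass2}, for $n\ge n_0$,
\[
\inf_{\tilde\beta}\sup_{\cL\in\cG}E\|\tilde\beta-\beta\|^2\ge c\,\delta_n(g\wedge g')^2,\qquad
\inf_{\tilde\Gamma}\sup_{\cL\in\cG}E\|\tilde\Gamma-\Gamma\|^2\ge c\,\delta_n(g\wedge g')^2,
\]
where the infima are over all estimators. Consequently, $\delta_n(g)$ is the minimax rate for $\beta$, uniformly over schedules with $g\le g'$. For any fixed $g,g'>0$, the minimax rate for both $\beta$ and $\Gamma$ is $(\log n)^{-s/2}$.
\end{theorem}

\begin{remark}
The three cases of \eqref{rate} have one source. Let $\ell_l(t)$ be the time elapsed at $t$ since market $l$ was last open. Features of $V_l$ at frequency $k$ are forgotten within a time of order $k^{-2}$. The effective amount of common trading time per day at this frequency is therefore
\begin{equation}\label{info}
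\mathcal I(k)=\int_0^1\exp[-k^2\{\ell_1(t)+\ell_2(t)\}]\,dt .
\end{equation}
The rate is of order $k^{-s}$, where $k$ solves $n\mathcal I(k)=k^{2s+2}$. An overlap contributes $|g|$ to $\mathcal I(k)$, an immediate handover contributes $k^{-2}$, and a gap contributes $k^{-2}e^{-gk^2}$.
\end{remark}

Theorem \ref{thm3} also applies to noisy intraday returns whose Brownian motions and noise are independent of $V$, since these returns can be simulated from the data in Assumption \ref{ass2}. Its proof uses common jumps and leaves out close-to-open returns. The next theorem shows that neither feature is the cause of logarithmic rates.

\begin{theorem}\label{thm4}
Fix a schedule with $g_0=g\wedge g'>0$.
\begin{enumerate}
\item[(a)] For odd $k\ge3$ and a small constant $\varepsilon=\varepsilon(s)$, the two diffusion generators
\[
\cL_\pm=\tfrac12\Delta\pm\varepsilon k^{-s}\sin(kv_1)\cos(kv_2)\,\partial_1
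\]
belong to $\cG$. The total variation distance between their laws for the data in Assumption \ref{ass2} is at most $C(g_0)\,n\,e^{-g_0k^2/32}$. Hence, the minimax rate for $\beta$ remains $(\log n)^{-s/2}$ when it is known that $a=I$, $b_2=0$, and there are no jumps.
\item[(b)] Let the log-prices be $X_l(t)=\int_0^t\sigma_l\,dB_l$ at all times, where the Brownian motions $B_1,B_2$ and the process $V$ are independent. Add $\{X_l(t):t\in S_l\cap[0,n]\}$, and thus all close-to-open returns, to the data. Then, for large $n$,
\[
\inf_{\tilde\beta}\sup_{\cL\in\cG}E\|\tilde\beta-\beta\|^2\ge c(\log n)^{-2s},
\]
where $c$ may also depend on $g_0,\omega_l,\omega_l'$.
\end{enumerate}
\end{theorem}

The two models in (a) have exactly opposite contagion effects. Thus, when the effect is a small multiple of $(\log n)^{-s/2}$, even its sign can be impossible to determine.

\subsection{Hypothesis tests for contagion and a structural break}

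We measure the strength of contagion by $\mathcal S(\beta)=\|\beta-\int\beta(\cdot,v_2)dv_2\|$ and consider
\[
H_0:\ \mathcal S(\beta)=0\qquad\text{against}\qquad H_1(\rho):\ \mathcal S(\beta)\ge\rho ,
\]
with $\cL\in\cG$ under both hypotheses. The null hypothesis places no further restriction on interdependence. For a structural break, we take two independent samples of $n$ days with contagion functions $\beta_1$ and $\beta_2$, and we replace $\mathcal S(\beta)$ by $\|\beta_1-\beta_2\|$.

\begin{proposition}\label{prop2}
Fix $g,g'>0$, let $\rho_n=(\log n)^{-s/2}$, and take $\hat\beta$ from Theorem \ref{thm2}(b). There are constants $c,C>0$, which may depend on the schedule, such that the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] The test that rejects when $\mathcal S(\hat\beta)>C\rho_n$ has error probabilities tending to zero, uniformly over $H_0$ and $H_1(3C\rho_n)$.
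\item[(b)] For every sequence of tests, the sum of the maximal error probabilities over $H_0$ and $H_1(c\rho_n)$ is at least $1-o(1)$.
\end{enumerate}
Both statements also hold for a structural break, with the statistic $\|\hat\beta_1-\hat\beta_2\|$.
\end{proposition}

\section{Conclusions}\label{sec4}

Contagion and interdependence can be separated without ever observing two markets together, provided that the dynamics during closed hours continue those during open hours. The attainable accuracy is governed by the gap between the sessions through \eqref{rate}. For a schedule like that of the U.S. and China, it is logarithmic in the number of days. Root-$n$ estimates of an instantaneous contagion function, although valid within a parametric model, therefore owe their rate to restrictions beyond finite smoothness.

Three cases are not settled by our bounds: the rate for $\beta$ when $g'$ is much smaller than $g$, the rate for $\Gamma$ when a gap shrinks to zero, and the exact power of $\log n$ when close-to-open returns are modeled as in Theorem \ref{thm4}(b).

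\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

Fix $l_1,\ldots,l_J\in\{1,\ldots,d\}$ and functions $\varphi_j$ of the block $z_{l_j}$. We take complex exponentials $e^{\ii\xi\cdot z_{l_j}}$ under Assumption \ref{ass1}(a) and polynomials under Assumption \ref{ass1}(b). On the cone $0<t_1<\cdots<t_J$, let
\[
\Phi(t_1,\ldots,t_J)=E\prod_{j=1}^J\varphi_j(Z(t_j))=E\big[P_{0,t_1}(\varphi_1P_{t_1,t_2}(\varphi_2\cdots P_{t_{J-1},t_J}\varphi_J))(Z(0))\big],
\]
where $P_{t,t'}$ are the transition operators. We first show that $\Phi$ is real analytic. Under (b), this is immediate, since each transition operator acts as a matrix exponential on a fixed finite-dimensional space.

Under (a), for $t<t'$, consider the bounded linear map
\[
\mathcal R(t,t'):\ u\longmapsto\big(\partial_ru-(t'-t)\cL_{t'-r(t'-t)}u,\ u(0,\cdot)\big)
\]
from $C_b^{1+\alpha/2,2+\alpha}([0,1]\times\R^D)$ to $C_b^{\alpha/2,\alpha}([0,1]\times\R^D)\times C_b^{2+\alpha}(\R^D)$. When $\kappa=0$, Schauder's theorem states that this map is an isomorphism \citep[Theorem IV.5.1]{lsu}. The jump part is bounded on $C_b^{\alpha/2,\alpha}$, and the maximum principle bounds $\|u\|_\infty$ by the supremum norms of the two components of $\mathcal Ru$. By interpolation of H\"older norms, the Schauder estimate therefore holds uniformly when $\kappa$ is multiplied by a number in $[0,1]$. The method of continuity shows that $\mathcal R(t,t')$ is an isomorphism for the given $\kappa$.

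By It\^o's formula, $P_{t,t'}\varphi$ is the value at $r=1$ of $\mathcal R(t,t')^{-1}(0,\varphi)$. The coefficients extend holomorphically to a complex neighborhood of each compact time interval, so $\mathcal R$ is analytic in $(t,t')$ in operator norm. Inversion preserves analyticity. Hence, $P_{t,t'}$ is analytic as an operator on $C_b^{2+\alpha}$. Multiplication by $\varphi_j$ is bounded on this space, so $\Phi$ is analytic.

The observations determine $\Phi$ on the box $\prod_j(3j+I_{l_j})$, which lies in the cone and has nonempty interior. Since the cone is connected, the two models have the same $\Phi$ throughout it. Thus, they give the same law to $(Z_{l_1}(t_1),\ldots,Z_{l_J}(t_J))$. Under (b), this step uses the fact that a law with an exponential moment is determined by its moments. Finally, repeat the sequence $1,\ldots,d$ as often as needed and let each group of $d$ consecutive times decrease to a common value. Right-continuity gives equality of all finite-dimensional distributions of $(Z_1,\ldots,Z_d)$. $\blacksquare$

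\subsection{Proof of Proposition \ref{prop1}}

We omit the index $l$ and work on $[t_0,t_1]$. For (a), let $\mathcal M_t=E[v(t_1)\mid\mathcal F_t]$ and
\[
\tilde v(t)=v(t_0)+\frac{t-t_0}{t_1-t_0}\{\mathcal M_t-v(t_0)\}.
\]
This process is nonnegative and has the correct endpoints. The product rule gives the stated drift. For (b), let
\[
\bar v(t)=\frac{t_1-t}{t_1-t_0}v(t_0)+(t_1-t)\int_{t_0}^t\frac{v(r)}{(t_1-r)^2}\,dr,\qquad t<t_1 .
\]
This is a convex combination of past values of $v$, and the moment condition gives $E|\bar v(t)-v(t_1)|\le C(t_1-t)^{1/2}$. Its derivative is $\{v(t)-\bar v(t)\}/(t_1-t)$, whose expected modulus is at most $C(t_1-t)^{-1/2}$. Thus, $\bar v$ is almost surely absolutely continuous up to $t_1$, with limit $v(t_1)$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Let $A=-\cL$ act on complex $L^2(\T^2)$ with domain $H^2$, so that $P_t=e^{-tA}$. Its adjoint is
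\begin{equation}\label{adj}
A^*u=-\frac12\sum_{j,j'}\partial_j\partial_{j'}(a_{jj'}u)+\sum_j\partial_j(b_ju)-\int\big[\{\kappa(\cdot,y)u\}(\cdot-y)-\kappa(\cdot,y)u\big]\nu(dy).
\end{equation}
We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We use throughout that, for $r\ge2$, functions in $H^r$ are bounded and act by multiplication on $H^{r'}$, $0\le r'\le r$. All Sobolev indices are integers.

\begin{lemma}\label{lem1}
Uniformly over $\cG$, the following hold.
\begin{enumerate}
\item[(a)] For $0\le r\le s$, a function $u\in H^2$ belongs to $H^{r+2}$ if and only if $Au\in H^r$, and $\|u\|_{r+2}\asymp\|Au\|_r+\|u\|$. The same holds for $A^*$ when $r\le s-1$.
\item[(b)] The numerical ranges of $A$ and $A^*$ lie in $\mathcal P=\{z:(\operatorname{Im}z)^2\le C_0(\operatorname{Re}z+C_0)\}$ for a constant $C_0$. In particular, $\|P_t\|\le e^{C_0t}$.
\item[(c)] A bounded operator $T$ on $L^2$ that commutes with $A$ has norm at most $C\|T\|$ on $H^r$, $0\le r\le s+2$.
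\item[(d)] There is a unique invariant density $\mu$, with $\mu\ge\mu_0>0$ and $\|\mu\|_{s+1}\le C$. Square-integrable functionals of the path before time $t$ and after time $t+j$ have correlation at most $Ce^{-cj}$ in modulus.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
Part (a) is elliptic regularity. Since $a$ is bounded in $C^1$, the usual $H^2$ estimate holds for $\sum a_{jj'}\partial_j\partial_{j'}$. The commutator of this operator with a derivative of order $r\le s$ maps $H^{r+1}$ to $L^2$. The remaining terms of $A$ and $A^*$ map $H^{r+1}$ to $H^r$ in the stated ranges. Induction and interpolation give the claim.

For (b), let $\|u\|=1$ and $\mathcal E=\frac12\int a\nabla u\cdot\nabla\bar u\ge0$. Integration by parts gives $|\langle Au,u\rangle-\mathcal E|\le C(\mathcal E^{1/2}+1)$. Hence, the real part of $\langle Au,u\rangle$ is at least $\mathcal E/2-C$, and its squared imaginary part is at most $C(\mathcal E+1)$.

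Part (c) follows from (a) for $r=2$, by interpolation for $r=1$, and by induction from (a) for larger $r$.

For (d), construct the jumps by thinning a Poisson clock of rate $\sup\kappa\le C$. If the clock does not ring during $[0,1]$, the process is a uniformly elliptic diffusion which has bounded drift in divergence form. Its transition density has a Gaussian lower bound depending only on the ellipticity and the coefficient bounds \citep{aronson}. Thus, $P_1(v,dv')\ge\mu_0\,dv'$. This Doeblin condition gives a unique invariant law, the lower bound on $\mu$, and uniform mixing coefficients $\varphi(j)\le Ce^{-cj}$. Correlations are at most $2\varphi(j)^{1/2}$ \citep{ibragimov}.

Since $A$ has compact resolvent and $A1=0$, the kernel of $A^*$ is nontrivial. Its elements are invariant measures and hence multiples of $\mu$. So $\mu\in H^2$, and (a) yields $\|\mu\|_{s+1}\le C\|\mu\|\le C\|\mu\|_\infty^{1/2}\le C\|\mu\|_{s+1}^{1/2}$. $\blacksquare$

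\medskip
For $\ell\in[0,1]$, define the entire functions
\[
\psi_0(z)=1-Q_\ell(e^{-hz})=\sum_{j\ge0}\pi_jz^j,\qquad\psi_i(z)=\sum_{j\ge i}\pi_jz^{j-i}.
\]
By \eqref{Q}, $\pi_j=0$ for $j<K$. By Taylor's formula, each $\psi_i$ is the Laplace transform of a finite signed measure on $[0,Mh]$. Integrating $P_t$ against this measure defines a bounded operator $\psi_i(A)$, and
\begin{equation}\label{recursion}
\psi_0(A)=I-Q_\ell(P_h),\qquad\psi_i(A)u=\pi_iu+\psi_{i+1}(A)Au\quad(u\in H^2).
\end{equation}
The same definitions apply to $A^*$. The next lemma shows that these operators are uniformly controlled, although the weights $w_j(\ell)$ may be exponentially large.

\begin{lemma}\label{lem2}
There are constants $C,C_1$ such that, for all $h\le\lambda_0/(8s+8)$, $\ell\in[0,1]$, and $i\ge0$,
\begin{equation}\label{psi1}
|\pi_i|+\|\psi_i(A)\|\le C(C_1h)^i .
\end{equation}
If $0\le r\le s+1$ and $i+\lceil r/2\rceil\le K$, then
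\begin{equation}\label{psi2}
\|\psi_i(A)u\|\le C(C_1h)^ih^{r/2}\|u\|_r .
\end{equation}
Both bounds also hold for $A^*$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.}
With $x=e^{-hz}$, we have $\psi_0(z)=\sum_{j=K}^M\binom Mj(1-x)^jx^{M-j}$. Let $z\in\mathcal P$ and write $hz=\alpha+\ii\alpha'$, so that $\alpha'^2\le C_0h(\alpha+C_0h)$. If $\alpha\le0$, then $|hz|\le Ch$. If $\alpha>0$, put $y=1-e^{-\alpha}\ge\alpha e^{-\alpha}$. Then
\[
|1-x|^2\le y^2+e^{-\alpha}\alpha'^2\le y^2+C_0hy+C_0^2h^2\le(y+C_0h)^2 .
\]
In both cases, $|x|+|1-x|\le1+Ch$. Since $Mh\le2$, we obtain $|\psi_0|\le(1+Ch)^M\le C$ on $\mathcal P$.

For every complex $z$, we also have $|\psi_0(z)|\le2^{-K}(2|1-x|+|x|)^M\le2^{-K}e^{3M|1-x|}$. Since $M\le CK$, this is at most one on a disc $|z|\le c_1/h$. Cauchy's estimate gives $|\pi_j|\le(h/c_1)^j$. Thus, $|\psi_i(z)|\le2(h/c_1)^i$ for $|z|\le c_1/(2h)$. For the remaining $z\in\mathcal P$, the identity $\psi_i(z)=z^{-i}\{\psi_0(z)-\sum_{j<i}\pi_jz^j\}$ gives $|\psi_i(z)|\le C(2h/c_1)^i$. Set $C_1=2/c_1$.

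\citet{crouzeix} proved that $\|\psi(T)\|\le(1+\sqrt2)\sup|\psi|$ for every matrix $T$ and entire function $\psi$, where the supremum is over the numerical range of $T$. Apply this to the compressions of $A$ to trigonometric polynomials of increasing degree, whose numerical ranges lie in $\mathcal P$. Their semigroups converge strongly to $P_t$ by the Trotter--Kato theorem, since trigonometric polynomials are a core for $A$. This proves \eqref{psi1}.

If $r=2j$, then \eqref{recursion} gives $\psi_i(A)u=\psi_{i+j}(A)A^ju$, and \eqref{psi2} follows from Lemma \ref{lem1}(a). If $r=2j+1$, split $A^ju\in H^1$ at frequency $h^{-1/2}$ into $u'+u''$, with $\|u'\|_2\le Ch^{-1/2}\|u\|_r$ and $\|u''\|\le Ch^{1/2}\|u\|_r$. Then $\psi_i(A)u=\psi_{i+j+1}(A)Au'+\psi_{i+j}(A)u''$, and \eqref{psi1} applies. The proof for $A^*$ is identical. $\blacksquare$

\medskip
The following lemma is the main step. Each of the roughly $k^2$ extrapolated coefficients has a bias, but together these biases are no larger than the error of truncating the Fourier series. Write $e_q(v)=e^{\ii qv_2}$ and $e'_p(v)=e^{\ii pv_1}$.

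\begin{lemma}\label{lem3}
There is a constant $\eta>0$ such that, for $h=\eta k^{-2}$, $\ell\in[0,1]$, and $u\in H^s$,
\[
\sum_{|p|,|q|\le k}\big|\langle\psi_0(A^*)(e_q\mu),\,e'_pu\rangle\big|^2\le Ck^{-2s}\|u\|_s^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}.}
Fix $|q|\le k$ and put $\bar q=|q|\vee1$. We first prove that
\begin{equation}\label{decomp}
\psi_0(A^*)(e_q\mu)=e_q\rho_q+\epsilon_q,\qquad\|\rho_q\|_{s+1}\le C(\bar q/k)^s,\qquad\|\epsilon_q\|\le Ck^{-s-1}.
\end{equation}
Let $\Pi$ be the projection on frequencies $|\xi|\le2\bar q$, and let $[y]_q=\|e_{-q}y\|_{s+1}$. For $y\in H^{s+1}$, we have
\begin{equation}\label{galerkin}
[\Pi A^*y]_q\le C_2\bar q^2[y]_q,\qquad\|(I-\Pi)A^*y\|_{s-1}\le C[y]_q,\qquad\|(I-\Pi)y\|_{s+1}\le C[y]_q .
\end{equation}
Indeed, \eqref{adj} writes $A^*y=\sum\partial_j\partial_{j'}F_{jj'}+\sum\partial_jF_j+F$ with
\[
\|e_{-q}F_{jj'}\|_{s+1}+\|e_{-q}F_j\|_s+\|e_{-q}F\|_s\le C[y]_q ,
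\]
where we use that translations preserve these norms. On $|\xi|\le2\bar q$, both $|\xi|$ and $\langle\xi-(0,q)\rangle$ are at most $4\bar q$. On $|\xi|>2\bar q$, we have $\langle\xi\rangle\le2\langle\xi-(0,q)\rangle$. Parseval's identity now gives \eqref{galerkin}.

Define
\[
y_0=\Pi(e_q\mu),\quad\zeta_0=(I-\Pi)(e_q\mu),\qquad y_{i+1}=\Pi A^*y_i,\quad\zeta_{i+1}=(I-\Pi)A^*y_i .
\]
By \eqref{galerkin} and Lemma \ref{lem1}(d), we have $[y_i]_q\le C(C_2\bar q^2)^i$, $\|\zeta_0\|_{s+1}\le C$, and $\|\zeta_i\|_{s-1}\le C(C_2\bar q^2)^{i-1}$ for $i\ge1$. Choose $\eta=\min\{\lambda_0/(8s+8),\,1/(2C_1C_2)\}$, so that
\[
\vartheta:=C_1C_2h\bar q^2\le\tfrac12(\bar q/k)^2 .
\]
By \eqref{recursion}, $\psi_i(A^*)y_i=\pi_iy_i+\psi_{i+1}(A^*)(y_{i+1}+\zeta_{i+1})$. Since $\|\psi_i(A^*)y_i\|\le C\vartheta^i\to0$, iteration yields
\[
\psi_0(A^*)(e_q\mu)=\sum_{i\ge K}\pi_iy_i+\sum_{i\ge0}\psi_i(A^*)\zeta_i .
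\]
Call the first sum $e_q\rho_q$ and the second $\epsilon_q$. Then $\|\rho_q\|_{s+1}\le C\vartheta^K\le C(\bar q/k)^s$.

To bound $\epsilon_q$, apply \eqref{psi2} with $r=s+1$ for $i=0$ and with $r=s-1$ for $1\le i\le s$. This is allowed because $K\ge2s$, and it bounds each of these terms by $Ch^{(s+1)/2}$. For $i>s$, use \eqref{psi1} and $\|\zeta_i\|\le\bar q^{1-s}\|\zeta_i\|_{s-1}$. These terms contribute at most $C\bar q^{-s-1}\sum_{i>s}\vartheta^i\le Ck^{-s-1}$. This proves \eqref{decomp}.

We may assume $\|u\|_s=1$. By Bessel's inequality in $p$, the terms $\epsilon_q$ contribute at most $\|u\|_\infty^2\sum_{|q|\le k}\|\epsilon_q\|^2\le Ck^{-2s-1}$ to the sum in the lemma. Split $\rho_q=\rho_q'+\rho_q''$, where $\rho_q'$ contains the frequencies $|\xi'|\le\bar q/2$. Then $\|\rho_q''\|\le Ck^{-s}/\bar q$, so the terms $\rho_q''$ contribute at most $Ck^{-2s}\sum_q\bar q^{-2}$, again by Bessel's inequality.

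It remains to treat $\rho_q'$. Its Fourier coefficient at $\xi'$ is bounded by $C(\bar q/k)^s\langle\xi'\rangle^{-s-1}$. With $\xi=(-p,q)$, we have $\bar q\le2\langle\xi+\xi'\rangle$ whenever $|\xi'|\le\bar q/2$. Writing $u_\xi$ for the Fourier coefficients of $u$, we obtain
\[
|\langle e_q\rho_q',e_p'u\rangle|\le Ck^{-s}\sum_{\xi'\in\mathbb Z^2}\langle\xi'\rangle^{-s-1}\langle\xi+\xi'\rangle^s|u_{\xi+\xi'}| .
\]
Since $s+1>2$, the sequence $\langle\xi'\rangle^{-s-1}$ is summable. Young's inequality bounds the sum of squares over $\xi$ by $Ck^{-2s}$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.}
We first bound the bias. For $Y=Y_1,\ Y_2,\ Y_1Y_2$, respectively, let
\[
F_0=f_1,\ f_2,\ f_1f_2\qquad\text{and}\qquad F=f_1,\ Q_\tau(P_h)f_2,\ f_1Q_\tau(P_h)f_2 .
\]
Then $E[Y(t)\mid\mathcal F_t]=F(V(t))$. Lemma \ref{lem1}(c) and \eqref{psi1} give $\|F\|_{s+2}\le C$. With $\ell=\tau$, Lemma \ref{lem1}(a) and \eqref{psi2} give
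\[
\|F-F_0\|_2\le C\{\|\psi_0(A)Af_2\|+\|\psi_0(A)f_2\|\}\le Ck^{-s}.
\]

Let $u=h^{-1}\sum_j\gamma_jP_{jh}F$. Since $\sum_j\gamma_j=0$, we have $u=\Lambda\cL F$ with $\Lambda=h^{-1}\sum_j\gamma_j\int_0^{jh}P_t\,dt$. Hence, $\|u\|_s\le C$ by Lemma \ref{lem1}(c). Since $\sum_j\gamma_je^{jz}=z+O(z^{s+1})$, Taylor's formula gives $\|(\Lambda-I)y\|\le Ch^i\|A^iy\|$ for $i=\lceil s/2\rceil$. Apply this to the frequencies of $y\in H^s$ below $k$, and use $\|\Lambda\|\le C$ for the others. The result is $\|(\Lambda-I)y\|\le Ck^{-s}\|y\|_s$. Therefore,
\begin{equation}\label{fd}
\|u-\cL F_0\|\le Ck^{-s}.
\end{equation}

By stationarity and the Markov property, the $(p,q)$ coefficient of $E\hat\Psi[Y]$ is, with $\ell=g_+$,
\[
\langle\phi_q\mu,\,Q_{g_+}(P_h)(\phi_pu)\rangle=\langle\mu u,\phi_p\phi_q\rangle-\langle\psi_0(A^*)(\phi_q\mu),\phi_pu\rangle .
\]
Here, $\phi_p$ is a function of $v_1$ and $\phi_q$ a function of $v_2$. The same formula with $u=1$ gives $E\hat\mu$. The functions $\mu$ and $\mu u$ are even in each variable and bounded in $H^s$, so their truncated cosine series have error at most $Ck^{-s}$. Lemma \ref{lem3} and \eqref{fd} now yield
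\[
\|E\hat\mu-\mu\|+\|E\hat\Psi[Y]-\mu\cL F_0\|\le Ck^{-s}.
\]
Since $\mu\ge\mu_0$ and $\|\cL F_0\|_\infty\le C$, it follows that
\begin{equation}\label{error}
\|\hat\cL[Y]-\cL F_0\|\le Ck^{-s}+CR,\qquad R=\|\hat\mu-E\hat\mu\|+\|\hat\Psi[Y]-E\hat\Psi[Y]\| .
\end{equation}

Each estimated coefficient is the mean of $n-2$ stationary daily averages, and the average for day $i$ depends only on the path in $[i-1,i+2]$. By Lemma \ref{lem1}(d), the variance of the coefficient is at most $C/n$ times the second moment of one daily average.

Consider (a). By \eqref{weights}, $|W_{pq}|\le Ce^{Cg_+k^2}$. By Dynkin's formula, $h^{-1}\sum_j\gamma_jY_1(t+jh)$ is a bounded term plus a martingale increment over $[t,t+sh]$ with conditional variance at most $C/h$. Each day contains $J$ base times, where $Jh\ge c(h+g_-)$. Their martingale increments remain orthogonal after multiplication by the $\mathcal F_t$-measurable factors $W_{pq}(t)$. A daily average thus has second moment at most $Ce^{Cg_+k^2}/(h+g_-)$. Summing over $p,q$ gives
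\[
E\|\hat\beta-\beta\|^2\le Ck^{-2s}\Big\{1+\frac{k^{2s+2}e^{C_3g_+k^2}}{n(k^{-2}+g_-)}\Big\}.
\]

Let $k_*=\delta_n(g)^{-1/s}$, which tends to infinity uniformly in $g$. Choose $c\le1/2$ with $4C_3c^2\le1/2$. Then $k\le2ck_*$ for $n\ge n_0$. In the first case of \eqref{rate}, $k_*^{2s+2}=ng_-$. In the second, $k_*^{2s+4}=n$ and $g_+k_*^2\le1$. In the third, $gk_*^2=\log(ex)$ with $x=ng^{s+2}\ge1$, and the fraction above is at most $\{\log(ex)\}^{s+2}(ex)^{1/2}/x$. The fraction is bounded in all three cases, which proves (a).

Consider (b). Every summand in $\hat\mu$ and $\hat\Psi[Y]$ is bounded by $Ce^{Ck^2}$. For small $c$, we therefore have
\begin{equation}\label{smallvar}
ER^2\le Ce^{Ck^2}/n\le Cn^{-1/2},
\end{equation}
and (b) follows from \eqref{error}.

Consider (c). The Chebyshev polynomial of degree $p$ has Lipschitz constant $p^2$ on $[-1,1]$. Thus, the substitution changes $\hat\mu$ and $\hat\Psi[Y]$ by at most $Ce^{Ck^2}m^{-\varrho}$ in mean squared norm. For $k=\lceil c\sqrt{\log(n\wedge m)}\rceil$ with small $c$, this is at most $Cm^{-\varrho/2}$, and \eqref{smallvar} still holds. $\blacksquare$

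\subsection{Proof of Theorem \ref{thm3}}

Let $\chi=f_1$ for the bound on $\beta$ and $\chi=f_1f_2$ for the bound on $\Gamma$. Consider functions
\[
\theta(v)=\sum_{k<p,q\le2k}\theta_{pq}\phi_p(v_1)\phi_q(v_2),\qquad\|\theta\|\le\varepsilon k^{-s}.
\]
For small $\varepsilon$, both $\|\theta\|_s$ and $\|\theta\|_\infty$ are at most $1/2$. Take $a=I$, $b=0$, $\nu$ uniform, and $\kappa(v,y)=1+\theta(v)\chi(v+y)$. The resulting generator
\[
\cL_\theta u=\tfrac12\Delta u+\int u-u+\theta\int\chi u
\]
belongs to $\cG$, and its invariant law is uniform because $\int\theta=0$. For $\chi=f_1$, we have $\beta_\theta=-\frac32f_1+\theta/2$. For $\chi=f_1f_2$, we have $\Gamma_\theta=\Gamma_0+\theta/4$. Let $\mathbb P_\theta$ be the law of the data.

\begin{lemma}\label{lem4}
With $\mathcal I(k)$ as in \eqref{info} and $g_0=g\wedge g'$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le4n\|\theta\|^2\mathcal I(k),\qquad\mathcal I(k)\le(g_0)_-+2k^{-2}e^{-(g_0)_+k^2}.
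\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem4}.}
We construct $V$ with auxiliary signs. Let $T_0=0$ and let $T_1<T_2<\cdots$ be a Poisson process of rate one. Between these times, the coordinates move as independent Brownian motions. At $T_j$, draw $(\varsigma_1,\varsigma_2)\in\{-1,1\}^2$ with probabilities $\{1+\theta(V(T_j-))\varsigma\}/4$, where $\varsigma=\varsigma_1$ if $\chi=f_1$ and $\varsigma=\varsigma_1\varsigma_2$ if $\chi=f_1f_2$. Then restart $V$ from the product density $(1+\varsigma_1\cos v_1)(1+\varsigma_2\cos v_2)$. Averaging over the signs gives the required restart density $1+\theta(V(T_j-))\chi$. At $T_0$, use the uniform density.

Reveal the jump times, the signs, and $V_l$ itself on $S_l$. This can only increase the divergence. Given the signs drawn at $T_{j-1}$, the path on $[T_{j-1},T_j)$ is independent of the past, has independent coordinates, and has a law free of $\theta$. Thus, only the sign draws contribute to the chain rule for the divergence. Let $\bar\theta_j$ be the conditional mean of $\theta(V(T_j-))$ given the jump times and everything revealed before the $j$th draw. The conditional probabilities of that draw are $(1+\bar\theta_j\varsigma)/4$. Bounding its divergence by the $\chi^2$ divergence gives
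\begin{equation}\label{chain}
\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le E_\theta\sum_{j\geq 1:\,T_j\le n}\bar\theta_j^2 .
\end{equation}

If one market was never open during $[T_{j-1},T_j)$, its conditional density at $T_j-$ lies in the span of $\phi_0$ and $\phi_1$. Then $\bar\theta_j=0$. Otherwise, let $x_l$ be the last revealed value of $V_l$. We have
\[
\bar\theta_j=\sum_{p,q}\theta_{pq}\,e^{-\{p^2\ell_1(T_j)+q^2\ell_2(T_j)\}/2}\phi_p(x_1)\phi_q(x_2).
\]
Given the jump times and the preceding signs, $(x_1,x_2)$ has density at most $4$. Orthonormality bounds the conditional mean of $\bar\theta_j^2$ by $4\|\theta\|^2\exp[-k^2\{\ell_1(T_j)+\ell_2(T_j)\}]$. Summing over the Poisson points proves the first inequality.

For the second, note that $\ell_2(t)=(g+t)_+$ on $[0,\tau)$ and $\ell_1(t)=g'+t-\tau$ on $[\tau,1)$. Integrate over these two intervals separately. $\blacksquare$

\medskip
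\noindent\textbf{Proof of Theorem \ref{thm3}.}
Let $k_*=\delta_n(g_0)^{-1/s}$ and $k=\lceil k_*\rceil$. We claim that $nk^{-2s-2}\mathcal I(k)\le3$. By monotonicity, it suffices to check this at $k_*$. In the first case of \eqref{rate}, $k_*^{-2}\le|g_0|$ and $n|g_0|=k_*^{2s+2}$. In the second, $|g_0|\le k_*^{-2}$ and $n=k_*^{2s+4}$. In the third, with $x=ng_0^{s+2}\ge1$, we have $nk_*^{-2s-4}e^{-g_0k_*^2}=e^{-1}\{\log(ex)\}^{-s-2}$. The claim follows from Lemma \ref{lem4}.

For $k^2\ge8$, the Varshamov--Gilbert bound gives at least $2^{k^2/8}$ nonzero vectors in $\{0,1\}^{k^2}$ that differ from each other and from zero in at least $k^2/8$ positions \citep[Lemma 2.9]{tsybakov}. Multiply them by $\varepsilon k^{-s-1}$ to obtain coefficients $\theta_{pq}$. The resulting target functions are separated by $c\varepsilon k^{-s}$, and $\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le12\varepsilon^2k^2$. For small $\varepsilon$, this is at most one tenth of the logarithm of the number of alternatives. Under this condition, Fano's inequality in the form of \citet[Theorem 2.5]{tsybakov} states that every estimator errs by at least half the separation, with probability bounded away from zero, under one of these models. The squared risk is thus at least $ck^{-2s}\ge c\,\delta_n(g_0)^2$. The remaining statements follow from Theorem \ref{thm2}. $\blacksquare$

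\subsection{Proof of Theorem \ref{thm4}}

Consider (a). The generators commute with the reflections and satisfy the norm bounds for small $\varepsilon$. Translating either coordinate by an odd multiple of $\pi/k$ interchanges $\cL_+$ and $\cL_-$. During a session, such a translation of the closed market is invisible. We show that it can be passed from one market to the other during each gap at an exponentially small cost.

Let $U_l$ be the Fourier multiplier with symbol $(-1)^{[\xi_l/k]}$, where $[\cdot]$ denotes the nearest integer. The symbol changes sign under $\xi_l\mapsto\xi_l+k$, so it is a linear combination of the characters $e^{\ii\xi_l(2j+1)\pi/k}$, $0\le j<k$. Hence, $U_l$ is a linear combination of translations of $v_l$ by odd multiples of $\pi/k$, with coefficients summing to one. It follows that
\[
U_l1=1,\qquad U_l^2=I,\qquad P_t^\pm U_l=U_lP_t^\mp,\qquad\mu^+U_l=\mu^- ,
\]
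where $P_t^\pm$ and $\mu^\pm$ are the semigroups and invariant laws of the two models.

The range of $U_1-U_2$ lies in the $-1$ eigenspace of $U_1U_2$, which is invariant under $P_t^+$. Functions $u$ in this space contain only frequencies $|\xi|\ge k/2$. Since $\|b\|_\infty\le k/8$, they satisfy
\[
\operatorname{Re}\langle-\cL_+u,u\rangle\ge\tfrac12\|\nabla u\|^2-\|b\|_\infty\|\nabla u\|\|u\|\ge\tfrac14\|\nabla u\|^2\ge\tfrac{k^2}{16}\|u\|^2 .
\]
Moreover, $P^+_{g_0/2}$ maps $L^2$ to $L^\infty$ with norm at most $C(g_0)$, because the drift is bounded. Thus, for $t\ge g_0$,
\begin{equation}\label{switch}
\|P_t^+(U_1-U_2)\|_{L^\infty\to L^\infty}\le C(g_0)e^{-g_0k^2/32}.
\end{equation}

Let $\mathsf m^\pm$ be the joint law of the data recorded so far and the current state, and let $U_l$ act on the current state. At the start of a session in which market $l$ is closed, consider the total variation norm of $\mathsf m^+U_l-\mathsf m^-$. It is zero at time zero. Let $\mathcal K^\pm$ be the Markov kernel that runs this session and records the path of the open market. Translating the closed coordinate does not change the record, so $\mathcal K^+U_l=U_l\mathcal K^-$. Therefore,
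\[
\mathsf m^+\mathcal K^+U_l-\mathsf m^-\mathcal K^-=(\mathsf m^+U_l-\mathsf m^-)\mathcal K^-,
\]
and the norm does not increase. Now let $\mathsf m^\pm$ be the laws at the end of the session, $t$ the length of the following gap, and $l'$ the other market. Then
\[
\mathsf m^+P_t^+U_{l'}-\mathsf m^-P_t^-=(\mathsf m^+U_l-\mathsf m^-)P_t^-+\mathsf m^+P_t^+(U_{l'}-U_l).
\]
Each of the $2n$ gaps thus adds at most the bound in \eqref{switch}. Since $U_l1=1$, integrating out the final state proves the total variation bound.

The bound tends to zero if $k$ is the smallest odd integer above $(64\log n/g_0)^{1/2}$. Since $\|\beta_+-\beta_-\|=\varepsilon k^{-s}/\sqrt2$, the two-point method gives the lower bound $(\log n)^{-s/2}$ on the rate. Theorem \ref{thm2} gives the matching upper bound.

Consider (b). Use the construction in Lemma \ref{lem4} with $\chi=f_1$ and $\theta=\varepsilon k^{-s}\phi_{2k}(v_1)\phi_{2k}(v_2)$. Reveal in addition the prices during the sessions and at all jump times. Given the preceding signs, the two markets remain independent on each interval between jumps, with laws free of $\theta$. Hence, \eqref{chain} holds with the enlarged information.

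At $T_j$, one market $l$ has been closed for a time $\ell_l(T_j)\ge g_0$. Let $t_0=T_{j-1}\vee\{T_j-\ell_l(T_j)\}$ and $t_1=T_j-t_0$. Write $V_l(t_0+t)=x+W_t$ for $t<t_1$, where $W$ is a Brownian motion. Condition on the jump times, the preceding signs and, if $t_0$ is a closing time, on $x$. The only further information about this piece of the path is the return $\{X_l(T_j)-X_l(t_0)\}/\sqrt{t_1}$. Given the path, it has the centered normal density $\varphi_\Sigma$ with variance
\[
\Sigma=t_1^{-1}\int_0^{t_1}\{\omega_l+\omega_l'\cos(x+W_t)\}\,dt .
\]
The quantity $\bar\theta_j$ is a product of two bounded factors, one for each market. Therefore, under this conditioning,
\[
E\bar\theta_j^2\le C\int_\R\big|E\big[e^{2\ii k(x+W_{t_1})}\varphi_\Sigma(y)\big]\big|\,dy .
\]

If $t_0=T_{j-1}$, then $x$ has density $1+\varsigma_l\cos x$, or the uniform density if $j=1$. We shift the contour of integration over $x$ by $\ii c_2$. Otherwise, $t_1\ge g_0$. We then write $W_t$ as $(t/t_1)W_{t_1}$ plus an independent Brownian bridge and shift $W_{t_1}$ by $\ii c_2$, which multiplies the modulus of its density by at most $e^{c_2^2/(2g_0)}$. For a small constant $c_2$, the complex variance $\Sigma$ stays in a fixed compact subset of the open right half-plane. Thus, both shifts are justified, and $\int|\varphi_\Sigma|\,dy\le C$. We obtain $E\bar\theta_j^2\le Ce^{-2c_2k}$, so the divergence is at most $Cne^{-2c_2k}$. Taking $k=\lceil c_2^{-1}\log n\rceil$ and applying the two-point method proves (b). $\blacksquare$

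\subsection{Proof of Proposition \ref{prop2}}

By \eqref{error}, \eqref{smallvar}, and Markov's inequality, there is a constant $C$ such that $\|\hat\beta-\beta\|\le C\rho_n/2$ with probability tending to one, uniformly over $\cG$. Since $\mathcal S$ is Lipschitz with constant one, (a) follows for both testing problems.

For (b), apply Lemma \ref{lem4} with $\chi=f_1$, $k=\lceil(\log n/g_0)^{1/2}\rceil$, and $\theta=\varepsilon k^{-s}\phi_{2k}(v_1)\phi_{2k}(v_2)$. Then $\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le Ck^{-2s-2}\to0$, while $\mathcal S(\beta_0)=0$ and $\mathcal S(\beta_\theta)=\|\beta_\theta-\beta_0\|=\varepsilon k^{-s}/2\ge c\rho_n$. Pinsker's inequality proves (b). For a structural break, compare $\mathbb P_0\otimes\mathbb P_0$ with $\mathbb P_0\otimes\mathbb P_\theta$. $\blacksquare$

\end{document}
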